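\documentclass{siamart190516}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Acc}{\mathcal A}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\cosupp}{cosupp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Id}{Id}

\newsiamremark{remark}{Remark}

\title{The Solution Set of Sparse Analysis Regularization under Discrete Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sparse analysis regularization generically has a single solution when the measurement matrix has a density.
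The known proofs break down for discrete matrices, and every underdetermined matrix of signs admits observations for which even the Lasso has several solutions.
We study the solution set when the matrix has independent random signs and the observation carries Gaussian noise.
For an arbitrary convex regularizer, and so for an arbitrary dictionary, we prove that a solution set whose distance to the signal is of the order of the noise level has an exponentially small diameter.
The exponent is of the order of the number of residual degrees of freedom.
When the number of measurements is proportional to the dimension, it is of the order of the number of measurements, however close the fit is to interpolation.
For semialgebraic seminorms we deduce exact uniqueness, up to a factor in the probability which measures the thinnest face of the unit ball.
This factor is polynomial for Total Variation on any graph, the Fused Lasso, trend filtering, orthogonal wavelets, the group Lasso and the nuclear norm.
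It cannot be dropped for general polyhedral norms.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Given a measurement matrix $\Phi\colon\R^n\to\R^q$ with $2\le q\le n$, an observation $y\in\R^q$, a dictionary $D\colon\R^p\to\R^n$ and $\lambda>0$, sparse analysis regularization, or the generalized Lasso, is the problem
\begin{equation}\label{eq:analysis}
  \min_{x\in\R^n}\ \frac12\|y-\Phi x\|^2+\lambda\|D^*x\|_1 .
\end{equation}
By the case $\lambda=0$ we mean the constrained problem
\begin{equation}\label{eq:constrained}
  \min_{x\in\R^n}\ \|D^*x\|_1\quad\text{subject to}\quad \Phi x=y .
\end{equation}
Dupuis and Vaiter~\cite{DV} showed that the solution set of~\eqref{eq:analysis} is an affine section of a face of a ball of the regularizer, and that every such section is a solution set.
Their example of non-uniqueness on real data involves a matrix with mostly $\pm1$ entries.

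Discrete matrices are common, from binary masks in imaging to genotypes in statistics, and they escape the theorems on generic uniqueness.
These theorems place the bad matrices in a Lebesgue null set, which may well contain all matrices of signs.
For instance, if $D=\Id$, $q=1$ and $|y|>\lambda$, the solution set is a point for almost every row $\Phi$, and a simplex of dimension $n-1$ for every row of signs.
This leads to the following question.
\begin{quote}
  \emph{How large is the solution set of~\eqref{eq:analysis} for a typical discrete matrix and an arbitrary dictionary?}
\end{quote}

We work in the model
\begin{equation}\label{eq:model}
  y=\Phi x_0+\sigma w,\qquad \Phi\text{ uniform on }\{-1,1\}^{q\times n},\qquad w\sim\mathcal N(0,\Id_q),
\end{equation}
where $\Phi$ and $w$ are independent, while the signal $x_0$, the noise level $\sigma>0$ and the regularizer are deterministic.
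No sparsity of $x_0$ is assumed.

\subsection{Previous works}

\paragraph{Generic uniqueness}
Tibshirani~\cite{Tib} proved that the Lasso has almost surely a single solution when $\Phi$ has a density.
Ali and Tibshirani~\cite[Theorem~1]{AT} proved the same for~\eqref{eq:analysis} when $(\Phi,y)$ has a density and $\dim\Ker D^*\le q$.
A counterpart in convex geometry is the theorem of Ewald, Larman and Rogers~\cite{ELR}, by which the directions of the segments in the boundary of a convex body form a null set.
Ewald and Schneider~\cite{ES}, then Schneider and Tardivel~\cite{ST}, characterized uniqueness for all $y$ at once.
For the Lasso, their condition fails for every sign matrix with $n>q$.
Cand\`es and Tao~\cite[Section~3.3]{CT} had already asked, for noiseless basis pursuit, whether uniqueness holds with high probability for discrete ensembles.

\paragraph{Certificates and recovery}
Uniqueness at a given solution can be tested with a dual certificate~\cite{VPDF,ZYY} or with the cosupport of a maximal solution~\cite{DV}.
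These tests do not say how often they succeed when the cosupport depends on $\Phi$, as it does as soon as the model of $x_0$ is not exactly recovered.
Universality theorems~\cite{OT} transfer recovery thresholds and error estimates from Gaussian to sign matrices.
Uniqueness cannot be transferred in the same generality, as \cref{prop:counter} shows.

\paragraph{Singularity of random sign matrices}
Non-uniqueness means that $\Phi$ is singular on the span of the optimal face.
A square sign matrix is singular with exponentially small probability by the theorem of Kahn, Koml\'os and Szemer\'edi~\cite{KKS}, see also~\cite{TV,Tik}.
But singularity on a given subspace can have probability $2^{-q}$, and there are usually far more than $2^q$ faces, so a union bound is useless.
We borrow from~\cite{KKS,TV} the comparison with sparse random vectors, which rests on an inequality of Hal\'asz~\cite{Hal}.
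The idea of conditioning on all the randomness except that attached to one variable is familiar from the isolation lemma~\cite{MVV} and from leave-one-out analysis~\cite{EK}.

\subsection{Contributions}
For $A\ge1$, let $\Acc_A$ be the event that some solution $x$ satisfies $\|x-x_0\|\le A\sigma$.
With the scaling of~\eqref{eq:model}, a constant $A$ is the usual meaning of stable recovery.

\paragraph{Diameter of the solution set}
\Cref{sec:convex} treats an arbitrary convex regularizer, with constants that do not depend on it.
\begin{itemize}
  \item On $\Acc_A$, if the fit leaves $m$ residual degrees of freedom, the diameter of the solution set reaches $\delta\sigma$ with probability at most $\delta^{-1}n^{CA^2}e^{-cm}$ (\cref{thm:diam}~(i)). The dimension $n$ may be exponential in $m$.
  \item When $n/q$ and $A$ are bounded, the same holds with $m=q$ under the sole condition that the residual is nonzero (\cref{thm:diam}~(ii)). The reason is that the residual of a convex program has no additive structure (\cref{thm:structure}).
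\end{itemize}

\paragraph{Uniqueness}
\Cref{sec:unique} uses the faces of the unit ball to exclude solution sets which are small without being points.
\begin{itemize}
  \item The same bounds hold for the probability of non-uniqueness, with $\delta^{-1}$ replaced by a number $\kappa$ measuring the thinnest face (\cref{thm:unique}). This number is polynomial in $n$ for all the examples of \cref{sec:examples}.
  \item For instance, for Total Variation on any weighted graph, an accurate solution with at most $q-CA^2\log n$ constant regions is with high probability the only one (\cref{cor:analysis}).
  \item In the proportional regime with bounded signal-to-noise ratio, no conditioning is left for grid Total Variation, trend filtering or orthogonal wavelets: for each $\lambda\ge0$, the solution is unique with probability $1-Ce^{-cq}$ (\cref{cor:uncond}).
\end{itemize}
The cases that remain open are listed in \cref{sec:discussion}.

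\subsection{Notations}

We write $[n]=\{1,\dots,n\}$.
The letters $c,C$ stand for positive absolute constants which may change from line to line; numbered constants are fixed.

\paragraph{Vectors and operators}
The Euclidean and operator norms are both written $\|\cdot\|$.
The number of nonzero entries of $u$ is $\|u\|_0$, and $\cosupp(u)$ is the set of indices of its zero entries.
For $S\subset[n]$, $P_Sx=x_S$ is the coordinate projection and $\Phi_S$ the matrix of the columns indexed by $S$.
The orthogonal projector onto a subspace $E$ is $\Pi_E$.
The atoms of $D$ are its columns $d_1,\dots,d_p$.
We write $\vol$ for the Lebesgue measure of the ambient space, with $\vol(P_\emptyset K)=1$.

\paragraph{Residual and degrees of freedom}
For a proper, lower semicontinuous and convex $R\colon\R^n\to[0,+\infty]$, let
\begin{equation}\label{eq:general}
  V(y)=\inf_{x\in\R^n}\ \frac12\|y-\Phi x\|^2+R(x),
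\end{equation}
and let $X=X(y)$ be the set of minimizers.
The function $V$ is a Moreau envelope, so it is convex and its gradient $\theta=\theta(y)$ is $1$-Lipschitz.
A point $x$ is in $X$ if and only if $\Phi^*(y-\Phi x)\in\partial R(x)$, and then $y-\Phi x=\theta$.
We call $\theta$ the \emph{residual} and set
\[
  \nu=\nu(y)=\rk\nabla\theta(y),
\]
which is defined almost surely.
Since $0\preceq\nabla\theta\preceq\Id$, we have $\nu\ge q-\mathrm{df}$, where $\mathrm{df}$ is the divergence of the fit $y-\theta$, the usual estimate of the degrees of freedom~\cite{TT,VDPDF}.

\subsection{Examples of operators $D^*$}
\label{sec:examples}

We keep in mind the following dictionaries.
\begin{itemize}
  \item Linearly independent atoms. This covers the Lasso, orthogonal wavelets, and trend filtering, where $D^*$ is a product of $r$ first difference matrices.
  \item Atoms which are multiples of vectors $e_i$ or $e_i\pm e_j$. This covers anisotropic Total Variation on any weighted graph, the Fused Lasso and the Cluster Lasso.
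  \item Graph trend filtering, where $D^*$ is $L^r$ or $\Delta L^r$, with $\Delta$ the edge difference operator of a simple graph and $L=\Delta^*\Delta$.
\end{itemize}

\section{The solution set of a convex regularization}
\label{sec:convex}

The main step of this section is a way to free a column of $\Phi$ when the regularizer couples all the variables.
If $x_j$ is not constant on $X$, then a whole interval of values $t$ of $x_j$ is optimal, so we may fix $t$ in advance and integrate.
Once $t$ is fixed, the noise absorbs the contribution of the $j$th column, and optimality becomes a linear condition on this column.
We recall tools in \cref{sec:prelim} and carry out this argument in \cref{sec:pin}.
In \cref{sec:arith} we apply it to many columns at once to study the residual.
\Cref{sec:diam} gives the resulting bounds on the diameter.

In \cref{sec:pin,sec:arith} we use the normalization
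\begin{equation}\label{eq:normal}
  y=w,\qquad \dom R\subset\{x:\|x\|\le A\},\qquad A\ge1,
\end{equation}
under which $X$ is nonempty and compact.
Throughout the paper, $\Lambda=An/q\ge1$.

\subsection{Preliminary results on random sign vectors}
\label{sec:prelim}

We use four standard facts.
The first follows from the net argument of~\cite[Lemma~5.1]{BDDW} and a union bound, and the next two can be found in~\cite{Ver}.
\begin{enumerate}[(P1)]
  \item Given $M$ subspaces of $\R^n$ of dimension at most $l$, with $l+\log M\le c_0q$, the inequality $\|\Phi h\|\ge\frac12\sqrt q\,\|h\|$ holds on their union with probability at least $1-2e^{-cq}$.
  \item The event $\Omega=\{\|\Phi\|\le C_0\sqrt n,\ \|w\|\le2\sqrt q\}$ has probability at least $1-Ce^{-cq}$.
  \item (Talagrand) A convex function of $\Phi$ which is $A$-Lipschitz for the Frobenius norm differs from its mean by $a$ or more with probability at most $Ce^{-ca^2/A^2}$.
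  \item (Odlyzko~\cite{Odl}) If $\xi\in\R^q$ has independent coordinates whose atoms have mass at most $1-\mu$, then $\xi$ lies in a given affine subspace of codimension $m$ with probability at most $(1-\mu)^m$. Indeed, $m$ of its coordinates are then determined by the others.
\end{enumerate}

For $0<\mu\le1/4$, a \emph{$\mu$-lazy vector} $\xi\in\R^q$ has independent coordinates, equal to $0$ with probability $1-\mu$ and to each of $\pm1$ with probability $\mu/2$.
For $u\in\R^q$ we set
\[
  \rho_\mu(u)=\PP(\dotp\xi u=0),\qquad \rho(u)=\rho_{1/4}(u).
\]
Thus $\rho(u)$ is large when the entries of $u$ satisfy many additive relations.
The next lemma is classical~\cite{Hal,KKS}; we prove the form that we need.

\begin{lemma}\label{lem:halasz}
Let $u\in\R^q$ and let $\phi$ be uniform on $\{-1,1\}^q$.
\begin{enumerate}[(i)]
  \item $\PP(\dotp\phi u=a)\le\rho(u)$ for every $a\in\R$;
  \item $\|u\|_0\le2\rho(u)^{-2}$;
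  \item if $k\ge1$ is an integer, $\mu=1/(32k^2)$ and $\rho(u)\le k^{-2}$, then $\rho_\mu(u)\ge k\rho(u)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The support of $u$, the numbers $\rho_\mu(u)$ and the largest atom of $\dotp\phi u$ depend only on which vectors of $\{-1,0,1\}^q$ are orthogonal to $u$.
Rational points are dense in the subspace defined by these relations, so we may assume $u\in\Z^q$.
On the circle $\R/\Z$, let $f_i(t)=\sin^2(\pi u_it)$ and $f=\sum_if_i$.
By Fourier inversion, $\rho_\mu(u)=\int\prod_i(1-2\mu f_i)$.
Hence
\[
  \rho(u)\le\int e^{-f/2},\qquad \rho_\mu(u)\ge\int e^{-4\mu f}.
\]

(i) Fourier inversion for $\sum_iu_i(1+\phi_i)/2$ bounds each atom by $\int\prod_i\sqrt{1-f_i}$, which is at most $\int\prod_i(1-f_i/2)=\rho(u)$.

(ii) Let $b=\|u\|_0\ge1$. H\"older's inequality gives
$\int e^{-f/2}\le\int_0^1e^{-b\sin^2(\pi t)/2}\,dt\le\int_\R e^{-2bt^2}dt\le\sqrt{2/b}$.

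(iii) Let $U(a)$ be the measure of $\{f\le a\}$.
Since $\sqrt f$ is subadditive, a sum of $k$ points of this set lies in $\{f\le k^2a\}$.
By Kneser's inequality~\cite{Kne}, the sum of two nonempty compact subsets of the circle of measures $\alpha$ and $\beta$ has measure at least $\min(1,\alpha+\beta)$.
So $U(k^2a)\ge\min(1,kU(a))$, and
\[
  \rho(u)\le\int_0^\infty e^{-a}U(2a)\,da,\qquad
  \rho_\mu(u)\ge\int_0^\infty e^{-a}\min(1,kU(8a))\,da .
\]
Let $a_0=\inf\{a:kU(2a)\ge1\}$.
The last integral is at least $k\int_0^{a_0}e^{-a}U(2a)\,da$, and also at least $e^{-a_0/4}$.
Splitting the first integral at $a_0$ gives $\rho\le\rho_\mu/k+\rho_\mu^4$.
If $\rho_\mu<k\rho/2$, then $\rho_\mu^4\le\rho_\mu^2<k^2\rho^2/4\le\rho/4$, so that $\rho<3\rho/4$, which is absurd.
\end{proof}

\subsection{Pinning coordinates of the solution}
\label{sec:pin}

The first lemma is deterministic.
We state it for any linear map $\Psi$ from $\R^n$ to a Euclidean space $E$ and any $w\in E$, with $V$, $X$ and $\theta$ defined by~\eqref{eq:general} for $\Psi$ in place of $\Phi$.
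For a nonempty $S\subset[n]$, the \emph{pinned value} is
\[
  V_S(t,z)=\min\Big\{\frac12\|z-\Psi_{S^c}x_{S^c}\|^2+R(x)\ :\ x_S=t\Big\},\qquad (t,z)\in\R^S\times E .
\]
It is convex, it is finite on $P_S(\dom R)\times E$, and it does not depend on $\Psi_S$.
We call an interior point of its domain \emph{regular} if $V_S$ has a second-order Taylor expansion there.
By Alexandrov's theorem~\cite[Theorem~13.51]{RW}, almost every interior point is regular.

\begin{lemma}\label{lem:pin}
Let $t\in\inte P_SX$ and $z=w-\Psi_St$.
Assume that $(t,z)$ is regular, and let $Q$ be the Hessian of $V_S$ at this point. Then
\begin{enumerate}[(i)]
  \item $\nabla_zV_S(t,z)=\theta$ and $\Psi_S^*\nabla_zV_S(t,z)=\nabla_tV_S(t,z)$;
  \item $Q_{zz}\Psi_S=Q_{zt}$, and $\rk Q_{zz}\ge\nu$ if $\theta$ is differentiable at $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
For all $(t',w')$ we have
\begin{equation}\label{eq:touch}
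  V_S(t',w'-\Psi_St')\ge V(w'),
\end{equation}
with equality when $w'=w$ and $t'\in P_SX$.
The gradients of the two sides therefore agree at $(t,w)$, which is (i).
The function $t'\mapsto V_S(t',w-\Psi_St')$ is constant near $t$, so the quadratic form $Q$ vanishes at $(e,-\Psi_Se)$ for every $e\in\R^S$.
As $Q$ is positive semidefinite, these vectors lie in its kernel, and $Q_{zt}=Q_{zz}\Psi_S$ follows.
Expanding~\eqref{eq:touch} to second order in $w'$, with $t'=t$, gives $Q_{zz}\succeq\nabla\theta(w)\succeq0$.
\end{proof}

So a column along which the solution can move satisfies $\nu$ independent linear equations, and also one equation with coefficient vector $\theta$.
Either fact can make this event unlikely.

\begin{proposition}\label{prop:pin}
Assume~\eqref{eq:normal}. For $\varepsilon>0$, let $\mathcal G_\varepsilon$ be the event that $2^{-\nu}\le\varepsilon$ or $\rho(\theta)\le\varepsilon$. Then
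\[
  \EE\big[\diam(X)\,\one_{\mathcal G_\varepsilon}\big]\le n^{CA^2}\big(\sqrt\varepsilon+e^{-cq}\big).
\]
\end{proposition}

\begin{proof}
Fix $j\in[n]$, let $S=\{j\}$, and let $\phi$ be the $j$th column of $\Phi$.
We first show that, for almost every $t\in\R$,
\begin{equation}\label{eq:onecolumn}
  \PP\big(t\in\inte P_SX,\ \mathcal G_\varepsilon\big)\le e^{t^2q/2}\sqrt\varepsilon .
\end{equation}
Condition on the other columns, which take finitely many values. This fixes $V_S$.
We may assume that $t\in\inte P_S(\dom R)$ and, by Fubini's theorem, that $(t,z)$ is regular for almost every $z$.
For such a $z$, let
\[
  Z(z)=\big\{\phi'\in\{-1,1\}^q:\ \dotp{\phi'}{\nabla_zV_S(t,z)}=\nabla_tV_S(t,z),\quad Q_{zz}\phi'=Q_{zt}\big\}
\]
if $2^{-\rk Q_{zz}}\le\varepsilon$ or $\rho(\nabla_zV_S(t,z))\le\varepsilon$, and let $Z(z)=\emptyset$ otherwise.
By (P4) and \cref{lem:halasz}~(i), $\PP(\phi\in Z(z))\le\varepsilon$ for each fixed $z$.
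By \cref{lem:pin}, the event in~\eqref{eq:onecolumn} almost surely implies $\phi\in Z(w-t\phi)$.
A Gaussian change of variables and the Cauchy--Schwarz inequality give
\[
  \PP\big(\phi\in Z(w-t\phi)\big)
  =\EE\Big[\one_{\phi\in Z(w)}\,e^{-t\dotp w\phi-t^2q/2}\Big]
  \le\sqrt\varepsilon\,e^{t^2q/2},
\]
since $w$ and $\phi$ are independent. This proves~\eqref{eq:onecolumn}.

Next we show that only small values of $t$ matter.
Let $k_0=c_0q/(3\log n)$ and $\tau=A\sqrt{2/k_0}$.
By (P1), outside an event of probability $2e^{-cq}$, we have $\|\Phi h\|\ge\frac12\sqrt q\|h\|$ whenever $\|h\|_0\le k_0$.
Suppose that this holds.
Let $x,x'\in X$ and $h=x-x'$, so that $\Phi h=0$.
The set $B$ of indices with $\max(|x_j|,|x'_j|)>\tau$ has at most $2A^2/\tau^2=k_0$ elements. Hence
\[
  \tfrac12\sqrt q\,\|h_B\|\le\|\Phi_Bh_B\|=\|\Phi_{B^c}h_{B^c}\|\le\sqrt q\,\|h_{B^c}\|_1,
\]
and $\|h\|\le3\|h_{B^c}\|_1$. It follows that
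\[
  \diam X\le3\sum_{j=1}^n\int_{-\tau}^\tau\one_{t\in\inte P_{\{j\}}X}\,dt .
\]
On the exceptional event we use $\diam X\le2A$.
By~\eqref{eq:onecolumn}, the expectation in the statement is at most $6n\tau e^{\tau^2q/2}\sqrt\varepsilon+4Ae^{-cq}$.
Since $\tau^2q/2=3A^2\log n/c_0$, the result follows.
\end{proof}

\subsection{Additive structure of the residual}
\label{sec:arith}

Near interpolation, a polyhedral regularizer typically has $\nu=0$.
The residual is then a locally constant function of the noise, and \cref{prop:pin} is useful only if $\rho(\theta)$ is small.
We prove that it is.
The idea is that a residual orthogonal to a large subspace forces a relaxed problem to have a large solution set, and pinning shows that this is rare.
We start with a volume estimate.

\begin{lemma}\label{lem:grid}
Let $K\subset\R^n$ be nonempty, compact and convex, and let $M\colon\R^n\to\R^l$ have columns of norm at most $\sqrt q$, where $1\le l\le n$. For every $\varepsilon>0$,
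\[
  \vol(MK)\le\Big(\frac{e\,n\,\varepsilon\sqrt q}{l}\Big)^{l}\sum_{S\subset[n]}\varepsilon^{-|S|}\vol(P_SK).
\]
\end{lemma}

\begin{proof}
Tile $\R^n$ with cubes of side $\varepsilon$, shifted uniformly at random.
The expected number of cubes meeting $K$ is $\varepsilon^{-n}\vol(K+[0,\varepsilon]^n)$.
This equals the sum in the statement, as one sees by adding the $n$ edges of the cube to $K$ one at a time.
So $K$ can be covered by at most that many cubes.
The image of each cube is a zonotope of volume $\varepsilon^l\sum_{|S|=l}|\det M_S|$, which is at most $\varepsilon^l\binom nl q^{l/2}$ by Hadamard's inequality.
\end{proof}

\begin{lemma}\label{lem:subspace}
Assume~\eqref{eq:normal}. Let $N\subset\R^q$ be a deterministic subspace of dimension $l=\lceil q/2\rceil$, and let $r>0$.
Then, for an absolute constant $C_1\ge1$,
\[
  \PP\big(\Omega,\ \theta\perp N,\ \rho(\theta)\le r\big)\le(C_1\Lambda^3r)^l .
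\]
\end{lemma}

\begin{proof}
Let $E=N^\perp$.
Consider the relaxed problem~\eqref{eq:general} with matrix $\Psi=\Pi_E\Phi$ and observation $\Pi_Ew$.
Let $X'$ be its solution set and $\theta'\in E$ its residual.
Suppose that $\theta\perp N$ and let $x\in X$.
Then $\Pi_Ew-\Psi x=\theta$ and $\Psi^*\theta=\Phi^*\theta\in\partial R(x)$, so $x\in X'$ and $\theta'=\theta$.
Moreover $\Pi_Nw=\Pi_N\Phi x$ belongs to $\Pi_N\Phi X'$.
The vector $\Pi_Nw$ is independent of $(\Phi,\Pi_Ew)$ and its density is at most $1$.
The probability in the statement is therefore at most
\begin{equation}\label{eq:relaxed}
  \EE\big[\vol(\Pi_N\Phi X')\,\one_{\Omega'}\big],\qquad
  \Omega'=\big\{\|\Phi\|\le C_0\sqrt n,\ \|\Pi_Ew\|\le2\sqrt q,\ \rho(\theta')\le r\big\}.
\end{equation}

We claim that for every $S\subset[n]$,
\begin{equation}\label{eq:manycolumns}
  \EE\big[\vol(P_SX')\,\one_{\Omega'}\big]\le(C\Lambda)^l\Big(\frac{rA}{\sqrt q}\Big)^{|S|}.
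\end{equation}
This is clear for $S=\emptyset$.
Otherwise condition on $\Phi_{S^c}$, which fixes the pinned value $V_S$ of the relaxed problem.
Write the volume as the integral of $\one_{t\in\inte P_SX'}$ over $\|t\|\le A$.
Given $\Phi$ and $t$, the vector $z=\Pi_Ew-\Psi_St$ has density at most $1$ on $E$, and $\|z\|\le C\Lambda\sqrt q$ on $\Omega'$.
Suppose that $(t,z)$ is regular, $t\in\inte P_SX'$ and $\Omega'$ holds. Then \cref{lem:pin}~(i) gives
\[
  \rho(\nabla_zV_S(t,z))\le r\quad\text{and}\quad\Phi_S^*\nabla_zV_S(t,z)=\nabla_tV_S(t,z).
\]
For fixed $(t,z)$ this has probability at most $r^{|S|}$, by \cref{lem:halasz}~(i) and the independence of the columns.
So the left side of~\eqref{eq:manycolumns} is at most
\[
  r^{|S|}\,\vol\{t\in\R^S:\|t\|\le A\}\,\vol\{z\in E:\|z\|\le C\Lambda\sqrt q\}.
\]
A ball of radius $a$ in $\R^d$ has volume at most $\int e^{\pi q(1-\|u\|^2/a^2)}du=e^{\pi q}(a/\sqrt q)^d$.
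As $\dim E\le l$ and $q\le2l$, we obtain~\eqref{eq:manycolumns}.

Finally apply \cref{lem:grid} with $M=\Pi_N\Phi$, $K=X'$ and $\varepsilon=rAn/q^{3/2}$.
We have $en\varepsilon\sqrt q/l\le2e\Lambda^2r$.
By~\eqref{eq:manycolumns}, the expectation in~\eqref{eq:relaxed} is at most
\[
  (2e\Lambda^2r)^l(C\Lambda)^l\sum_{S\subset[n]}(q/n)^{|S|}\le(2eC\Lambda^3r)^l\,e^q,
\]
which is of the required form.
\end{proof}

\Cref{lem:subspace} says nothing when $\rho(\theta)$ is of order one, which happens for very sparse residuals.
These need a separate argument.
A sparse residual requires a sublevel set of $R$ which is wide enough to fit almost all the measurements, yet too narrow to fit the few remaining ones.

\begin{lemma}\label{lem:sparse}
Assume~\eqref{eq:normal}. For every integer $1\le b\le q/2$,
\[
  \PP\big(\Omega,\ 0<\|\theta\|_0\le b\big)\le(Cq\Lambda^2)^b\,e^{-cq/\Lambda^4}.
\]
\end{lemma}

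\begin{proof}
For a nonempty subset $L$ of the ball of radius $A$, let $h_L(g)=\sup_{x\in L}\dotp gx$.
Let $W(L)=\EE h_L(\zeta)\ge0$, where $\zeta$ is uniform on $\{-1,1\}^n$.
We claim that for every unit vector $v\in\R^q$,
\begin{equation}\label{eq:width}
  \tfrac12W(L)\le\EE h_L(\Phi^*v)\le16\Lambda W(L)+\tfrac18\sqrt q .
\end{equation}
The coordinates of $g=\Phi^*v$ are independent, identically distributed and symmetric, with $\EE g_j^2=1$ and $\EE g_j^4\le3$. In particular $\EE|g_j|\ge1/2$.
Since $g$ has the law of $(\zeta_j|g_j|)_j$, the lower bound is Jensen's inequality.
For the upper bound, the map $a\mapsto\EE h_L((\zeta_ja_j)_j)$ is convex, so it is at most $MW(L)$ on $[-M,M]^n$.
The coordinates with $|g_j|>M$ form a vector of expected norm at most $\sqrt{3n}/M$, so they contribute at most $A\sqrt{3n}/M$.
Taking $M=16\Lambda$ gives~\eqref{eq:width}.
Note also that (P3) applies to $\Phi\mapsto h_L(\Phi^*v)$.

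Let $\delta=\sqrt q/(128\Lambda)$.
The nonempty sublevel sets of $R$ at finite levels are compact and nested.
Let $L^-$ be the union of those with $W\le\delta$, and $L^+$ the intersection of the others.
By monotone convergence, $W(L^-)\le\delta\le W(L^+)$.
These two sets are deterministic.
If one of the two families is empty, the corresponding case below does not occur.

Fix $I\subset[q]$ with $|I|=b$, and suppose that $\theta\ne0$ is supported in $I$.
Let $x\in X$ and $L=\{R\le R(x)\}$. Either $L\subset L^-$ or $L\supset L^+$.

Suppose first that $L\subset L^-$.
Let $v$ be the unit vector proportional to $w$ on $I^c$ and zero on $I$; it is independent of $\Phi$.
As $\Phi x$ and $w$ agree on $I^c$, we have $h_{L^-}(\Phi^*v)\ge\dotp v{\Phi x}=\|w_{I^c}\|$.
This norm exceeds $\sqrt q/2$ except with probability $Ce^{-cq}$.
Given $w$, the mean of $h_{L^-}(\Phi^*v)$ is at most $\sqrt q/4$ by~\eqref{eq:width}.
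By (P3), this case has probability at most $Ce^{-cq/A^2}$.

Suppose now that $L\supset L^+$, and let $v=\theta/\|\theta\|$.
Since $\Phi^*\theta\in\partial R(x)$, the point $x$ maximizes $\dotp{\Phi^*v}{\cdot}$ on $L$. Hence
\[
  h_{L^+}(\Phi^*v)-\dotp vw\le\dotp v{\Phi x-w}=-\|\theta\|<0 .
\]
On $\Omega$ the left side is $C\Lambda\sqrt q$-Lipschitz in $v$.
It is therefore at most $\delta/4$ at some point of a fixed $c\Lambda^{-2}$-net of the unit sphere of $\R^I$, which can be chosen with at most $(C\Lambda^2)^b$ points.
At each such point its mean is at least $\delta/2$ by~\eqref{eq:width}.
By (P3) and the Gaussian tail bound, this case has probability at most $(C\Lambda^2)^be^{-c\delta^2/A^2}$.

We conclude by summing over at most $q^b$ sets $I$ and using $A\le\Lambda$.
\end{proof}

We now combine the two lemmas through the comparison with lazy vectors of~\cite{KKS,TV}.

\begin{theorem}\label{thm:structure}
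Assume~\eqref{eq:normal} and $\Lambda^{17}\le q$. Then
\[
  \PP\big(\theta\ne0,\ \rho(\theta)>e^{-cq/\Lambda^6}\big)\le Ce^{-cq/\Lambda^4}.
\]
\end{theorem}

\begin{proof}
We may assume that $q$ is large and, by (P2), restrict attention to $\Omega$.
Let $k=\lceil16C_1\Lambda^3\rceil$, $\mu=1/(32k^2)$ and $l=\lceil q/2\rceil$.

If $\rho(\theta)>k^{-2}$, then $\|\theta\|_0\le2k^4\le C\Lambda^{12}$ by \cref{lem:halasz}~(ii).
By \cref{lem:sparse}, this occurs with $\theta\ne0$ with probability at most $\exp(C\Lambda^{12}\log q-cq/\Lambda^4)$.
The first term in the exponent is negligible because $\Lambda^{16}\le q^{16/17}$.

Now fix $r\in[e^{-\mu q/2},k^{-2}]$ and let $\mathcal E_r=\Omega\cap\{r/2<\rho(\theta)\le r\}$.
Draw $\mu$-lazy vectors $\xi^1,\dots,\xi^l$, independently of each other and of $(\Phi,w)$, and let $N$ be their span.
Condition on $(\Phi,w)\in\mathcal E_r$ and on $\xi^1,\dots,\xi^{i-1}$.
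By \cref{lem:halasz}~(iii), $\xi^i$ is orthogonal to $\theta$ with probability at least $kr/4$.
By (P4), it lies in the span of its predecessors with probability at most $(1-\mu)^{q/2}\le r\le kr/8$.
Therefore
\[
  \PP(\mathcal E_r)\Big(\frac{kr}8\Big)^l\le\PP\big(\mathcal E_r,\ \theta\perp N,\ \dim N=l\big)\le(C_1\Lambda^3r)^l,
\]
where the second inequality is \cref{lem:subspace} applied conditionally on $N$.
Thus $\PP(\mathcal E_r)\le2^{-q/2}$.
At most $q$ intervals $(r/2,r]$ cover $(e^{-\mu q/2},k^{-2}]$, and $\mu\ge c\Lambda^{-6}$. The theorem follows.
\end{proof}

\subsection{Consequences for the diameter}
\label{sec:diam}

We return to the model~\eqref{eq:model}.

\begin{theorem}\label{thm:diam}
Let $R\colon\R^n\to[0,+\infty]$ be proper, lower semicontinuous and convex. Let $A\ge1$ and $0<\delta\le1$.
\begin{enumerate}[(i)]
  \item For every $m\in[q]$,
  \[
    \PP\big(\Acc_A,\ \nu\ge m,\ \diam X\ge\delta\sigma\big)\le\delta^{-1}n^{CA^2}e^{-cm}.
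  \]
  \item With $\Lambda=An/q$,
  \[
    \PP\big(\Acc_A,\ \theta\ne0,\ \diam X\ge\delta\sigma\big)\le\delta^{-1}n^{CA^2}e^{-cq/\Lambda^{17}}.
  \]
\end{enumerate}
\end{theorem}

\begin{proof}
Replacing $R$ by $\sigma^{-2}R(x_0+\sigma\,\cdot)$, we may assume $x_0=0$ and $\sigma=1$.
Let $\tilde R$ equal $R$ on the closed ball $B$ of radius $2A$, and $+\infty$ outside.
If $\tilde R$ is not proper, then $\Acc_A$ is empty.
Otherwise $\tilde R$ satisfies~\eqref{eq:normal} with $2A$ in place of $A$.

On $\Acc_A$, the problem with $\tilde R$ has solution set $\tilde X=X\cap B$ and residual $\tilde\theta=\theta$.
Two Lipschitz maps have the same derivative almost everywhere on the set where they agree, so $\tilde\nu=\nu$ almost surely on $\Acc_A$.
If in addition $\diam X\ge\delta$, take a solution $x$ with $\|x\|\le A$.
By convexity there is a solution at distance $\delta/3$ from $x$, so $\diam\tilde X\ge\delta/3$.

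Part (i) now follows from Markov's inequality and \cref{prop:pin} with $\varepsilon=2^{-m}$.
Part (ii) is trivial, for a suitable $C$, when $(2\Lambda)^{17}>q$.
Otherwise it follows in the same way from \cref{prop:pin} with $\varepsilon=e^{-cq/(2\Lambda)^6}$, together with \cref{thm:structure}.
\end{proof}

For bounded $A$, the bound in (ii) is exponentially small when $n=O(q)$, and still superpolynomially small when $n\le q^{1+1/18}$.
The condition $\theta\ne0$ is needed, as the case $R=0$ shows.

\section{Uniqueness for sparse analysis regularization}
\label{sec:unique}

For a seminorm, the solution set is a fiber of a convex cone.
If this cone is not thin, a tiny fiber can only lie near its boundary, and a small change of the noise makes the fiber longer.
\Cref{sec:faces} measures the thinness of these cones, and \cref{sec:exact} deduces uniqueness from \cref{thm:diam}.
\Cref{sec:tv} gives a statement free of conditioning, and \cref{sec:discussion} examines the hypotheses.

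\subsection{Width of the faces of the unit ball}
\label{sec:faces}

Let $R$ be a seminorm. For $g\in\partial R(0)$, the set
\[
  F(g)=\{x:g\in\partial R(x)\}=\{x:\dotp gx=R(x)\}
\]
is a closed convex cone.
It is either $\Ker R$ or the closed cone spanned by an exposed face of the unit ball.

\begin{definition}
We denote by $\kappa(R)\in[1,+\infty]$ the least $\kappa\ge1$ such that every cone $F(g)$ contains a point $a$ with $\|a\|\le1$ and
\[
  a+h\in F(g)\quad\text{for all }h\in\Span F(g)\text{ with }\|h\|\le1/\kappa .
\]
We write $\kappa(D)$ when $R=\|D^*\cdot\|_1$.
\end{definition}

This number is unchanged when $R$ is multiplied by $\lambda>0$.
For $R=\|D^*\cdot\|_1$, the description of the faces in~\cite{DV} reads as follows.
For each $F(g)$ there is a sign vector $s=\sgn(D^*\bar x)$ such that, with $J=\cosupp(s)$,
\begin{equation}\label{eq:signcone}
  F(g)=\{x\in\Ker D_J^*:\ s_i\dotp{d_i}x\ge0\text{ for }i\notin J\},\qquad\Span F(g)=\Ker D_J^* .
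\end{equation}
In particular, $\kappa(D)$ is finite and does not depend on the weights given to the atoms.

\begin{proposition}\label{prop:kappa}
\begin{enumerate}[(i)]
  \item If the atoms are linearly independent, then $\kappa(D)\le\sqrt p\,\|D\|\,\|D^+\|$, where $D^+$ is the pseudo-inverse.
  This gives $\sqrt n$ for an orthonormal basis and $n^{r+1/2}$ for trend filtering with $r$ differences.
  \item If each atom is a multiple of some $e_i$ or $e_i\pm e_j$, then $\kappa(D)\le2n^{3/2}$.
  \item For graph trend filtering, $\kappa(D)\le2n^{3r+3/2}$.
  \item For the group Lasso with disjoint groups and for the nuclear norm, $\kappa(R)\le\sqrt n$.
\end{enumerate}
\end{proposition}

\begin{proof}
By~\eqref{eq:signcone}, to prove $\kappa(D)\le K$ with $K\ge1$ it suffices to find, for every $\bar x$, a point $a$ with $\|a\|\le K$, with $\sgn(D^*a)=s=\sgn(D^*\bar x)$, and with $|\dotp{d_i}a|\ge\|d_i\|$ whenever $s_i\ne0$.

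(i) Take $a=\|D\|(D^*)^+s$.
A first difference matrix on at most $n$ points is onto and has singular values in $[2/n,2]$, which gives the bound for trend filtering.

(ii) Take $a_i=\sqrt2\,\sgn(\bar x_i)\,k_i$, where $k_i$ is the number of distinct nonzero values $|\bar x_j|$ not exceeding $|\bar x_i|$.

(iii) If $M$ is invertible, the cones of $R\circ M$ are the sets $M^{-1}F(g)$, so that $\kappa(R\circ M)\le\|M\|\|M^{-1}\|\kappa(R)$.
Let $\Pi=\Pi_{\Ker L}$ and $M=L+\Pi$, whose eigenvalues lie in $[n^{-2},n]$.
Since $\Delta L^r=\Delta M^r$, this case follows from (ii).
Since $L^r=(\Id-\Pi)M^r$ for $r\ge1$, it remains to check that $\kappa(\Id-\Pi)\le n^{3/2}$.
On a connected component where $s$ has $n_+$ positive and $n_-$ negative entries, set $a_i=n_-$, $-n_+$ or $0$ according to whether $s_i=1$, $-1$ or $0$.
Then $(\Id-\Pi)a=a$, and $a$ meets the criterion.

(iv) Each cone is isometric to a nonnegative orthant or to a cone of positive semidefinite matrices.
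In the definition of $\kappa$, take the normalized all-ones vector or the normalized identity matrix.
\end{proof}

\subsection{From a small diameter to a single point}
\label{sec:exact}

In the next theorem, $X$ is the solution set of~\eqref{eq:general} for the regularizer $\lambda R$.
For $\lambda=0$, it is the set of minimizers of $R$ on $\{\Phi x=y\}$.

\begin{theorem}\label{thm:unique}
Let $R$ be a semialgebraic seminorm and let $A\ge1$.
\begin{enumerate}[(i)]
  \item For every $\lambda>0$ and $m\in[q]$,
  \[
    \PP\big(\Acc_A,\ \nu\ge m,\ X\text{ is not a singleton}\big)\le\kappa(R)\,n^{CA^2}e^{-cm}.
  \]
  \item If $\dim\Ker R<q$, then for every $\lambda\ge0$,
  \[
    \PP\big(\Acc_A,\ X\text{ is not a singleton}\big)\le\kappa(R)\,n^{CA^2}e^{-cq/\Lambda^{17}}.
  \]
\end{enumerate}
\end{theorem}

\begin{proof}
By homogeneity we may take $\sigma=1$, and we may assume that $\kappa=\kappa(R)$ is finite.
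We first treat $\lambda>0$, and absorb $\lambda$ into $R$.
By semialgebraic choice~\cite{vdD}, the point $a=a(g)$ in the definition of $\kappa$ can be taken to be a semialgebraic function of $g$.
Fix $\Phi$, let $\delta=1/(q\sqrt n)$, and define
\[
  T(y)=y+b(y),\qquad b(y)=\delta\,\Phi\,a\big(\Phi^*\theta(y)\big).
\]

\emph{The map $T$ enlarges the solution set.}
Let $x\in X(y)$ and $g=\Phi^*\theta(y)$, so that $x\in F(g)$.
Let $h\in\Ker\Phi\cap\Span F(g)$ with $\|h\|\le1/\kappa$.
The point $x+\delta(a(g)+h)$ lies in $F(g)$, and its residual for the observation $T(y)$ is $\theta(y)$.
It therefore belongs to $X(T(y))$.
Taking $h=0$ gives $\theta\circ T=\theta$. Since $b$ is a function of $\theta$, it follows that $T$ is injective.
If $X(y)$ is not a singleton, we can take $h$ of norm $1/\kappa$ parallel to a difference of two solutions.
Then $\diam X(T(y))\ge\delta/\kappa$.
Finally, if $\Acc_A$ holds at $y$, then $\Acc_{2A}$ holds at $T(y)$.

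\emph{The map $T$ does not decrease volume.}
The maps $\theta$ and $b$ are semialgebraic.
On an open set with null complement they are therefore $C^1$, and $H=\nabla\theta\succeq0$ has locally constant rank.
As $b$ is constant on the fibers of $\theta$, the constant rank theorem gives $\Ker H\subset\Ker\nabla b$. So $\nabla b=BH$ for some matrix $B$.
Monotonicity of $\partial R$ gives
\[
  \dotp{b(y)-b(y')}{\theta(y)-\theta(y')}=\delta\dotp{a(g)-a(g')}{g-g'}\ge0,\qquad g'=\Phi^*\theta(y'),
\]
and hence $\dotp{BHe}{He}\ge0$ for all $e$.
Thus $M=H^{1/2}BH^{1/2}$ satisfies $\dotp{Me}e\ge0$ and $\|(\Id+M)e\|\ge\|e\|$. Consequently
\[
  |\det\nabla T|=|\det(\Id+BH)|=|\det(\Id+M)|\ge1 .
\]
In particular $T$ is a local diffeomorphism almost everywhere.
Differentiating $\theta\circ T=\theta$ gives $\nu\circ T=\nu$ almost everywhere.

\emph{Conclusion for $\lambda>0$.}
Let $\gamma$ be the density of $y$ given $\Phi$.
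Since $\|b\|\le\delta\sqrt{qn}=q^{-1/2}$, we have $\gamma(T(y))\ge e^{-3}\gamma(y)$ whenever $\|w\|\le2\sqrt q$.
We change variables and average over $\Phi$. The probability in (i) is then at most
\[
  e^3\,\PP\big(\Acc_{2A},\ \nu\ge m,\ \diam X\ge\delta/\kappa\big)+Ce^{-cq},
\]
and \cref{thm:diam}~(i) applies.
The same argument, with $\theta\ne0$ in place of $\nu\ge m$, reduces (ii) to \cref{thm:diam}~(ii).
Indeed, $\theta=0$ forces $0\in\partial R(x)$ and so $y\in\Phi(\Ker R)$, which has probability zero when $\dim\Ker R<q$.

\emph{The case $\lambda=0$.}
Write $X_\lambda$ for the solution set and fix $\Phi$.
If $\Phi$ is not onto, then $X_0$ is almost surely empty.
Otherwise $V_0(y)=\min\{R(x):\Phi x=y\}$ is a finite seminorm, and $X_\lambda(y)=X_0(\pi_\lambda(y))$, where $\pi_\lambda$ is the proximal map of $\lambda V_0$.
If $Y_\lambda$ is the set of observations in the event of (ii), then $Y_\lambda=\pi_\lambda^{-1}(Y_0)$.
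The map $\pi_\lambda$ is onto and $1$-Lipschitz, so the area formula gives
\[
  \int_{Y_0}\gamma\le\int_{Y_\lambda}\gamma\circ\pi_\lambda .
\]
As $\lambda\to0$, $\pi_\lambda$ tends uniformly to the identity, and $\gamma\circ\pi_\lambda\to\gamma$ in $L^1$.
There are finitely many matrices $\Phi$ and the bound for $\lambda>0$ does not depend on $\lambda$, so it also holds at $\lambda=0$.
\end{proof}

For~\eqref{eq:analysis}, the condition on $\nu$ can be read from any one solution, maximal or not, in line with the formulas for the degrees of freedom in~\cite{TT,VDPDF}.

\begin{corollary}\label{cor:analysis}
Let $D$ be any dictionary, $\lambda>0$, $A\ge1$ and $m\in[q]$.
The following holds with probability at least $1-\kappa(D)\,n^{CA^2}e^{-cm}$.
If a solution $x$ of~\eqref{eq:analysis}, with $J=\cosupp(D^*x)$, satisfies
\[
  \|x-x_0\|\le A\sigma\quad\text{and}\quad\dim\Phi(\Ker D_J^*)\le q-m,
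\]
then it is the only solution.
\end{corollary}

\begin{proof}
Fix $\Phi$ and $J$, and let $\Pi$ be the projector onto the orthogonal complement of $\Phi(\Ker D_J^*)$.
The Lipschitz map $y\mapsto\Pi(y-\theta(y))$ vanishes at every $y$ having a solution with cosupport $J$.
Its derivative vanishes at almost every such $y$, so that $\Pi\nabla\theta=\Pi$ and $\nu\ge\rk\Pi$.
There are finitely many pairs $(\Phi,J)$, and \cref{thm:unique}~(i) applies.
\end{proof}

For Total Variation on a graph, $\dim\Ker D_J^*$ is the number of connected regions on which $x$ is constant.
By \cref{prop:kappa}, a margin $m$ of order $A^2\log n$ is enough for this example, and for the other named examples of \cref{sec:examples} when $r$ is fixed.

\begin{remark}
Part (i) of \cref{thm:diam,thm:unique}, and \cref{cor:analysis}, remain true when the entries of $\Phi$ are independent copies of any nonconstant variable with finitely many values, for instance in $\{0,1\}$ or $\{0,1,2\}$. The constants then depend on its law.
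The proofs use only the boundedness of the entries, (P4), and (P1) with some positive constant in place of $1/2$.
The last property follows from its centered version, applied to the differences of disjoint pairs of rows.
\end{remark}

\subsection{Illustration for Total Variation and trend filtering}
\label{sec:tv}

The event $\Acc_A$ holds whenever the reconstruction is stable.
We now show that, for many dictionaries, it also holds for unstructured signals and for every $\lambda$, provided that the signal-to-noise ratio $\|x_0\|/\sigma$ is bounded.

\begin{corollary}\label{cor:uncond}
For every $K\ge2$ there is $\eta\in(0,1)$ with the following property.
Assume that
\[
  (1+1/K)\,q\le n\le Kq,\qquad p\le Kq,\qquad\|x_0\|\le K\sigma,
\]
and that $D\ne0$ is such that, for some $\delta>0$, at most $\eta q$ eigenvalues of $DD^*$ are smaller than $\delta^2\|D\|^2$.
Then for every $\lambda\ge0$, the solution of~\eqref{eq:analysis} or~\eqref{eq:constrained} is unique with probability at least $1-C\kappa(D)e^{-cq}$, where $c$ and $C$ depend only on $K$ and $\delta$.
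\end{corollary}

\begin{proof}
In this proof constants may depend on $K$ and $\delta$, and $q$ is large.
Normalize $\sigma=1$ and $\|D\|=1$.
We have $\dim\Ker D^*\le\eta q<q$.
By \cref{thm:unique}~(ii), it suffices to show that, with probability $1-Ce^{-cq}$, solutions exist and have norm at most $C$.

Since $n\ge(1+1/K)q$, the smallest of the $q$ singular values of $\Phi$ is at least $c\sqrt q$ with probability $1-Ce^{-cq}$~\cite{RV}.
On this event and on $\Omega$, the point $\tilde x=x_0+\Phi^+w$ satisfies $\Phi\tilde x=y$ and $\|\tilde x\|\le C$. In particular solutions exist.
Comparing a solution $x$ with $\tilde x$, and with $0$ when $\lambda>0$, gives
\[
  \|D^*x\|_1\le\|D^*\tilde x\|_1\le C\sqrt q,\qquad\|\Phi x\|\le2\|y\|\le C\sqrt q .
\]
Let $l=\lceil\eta q\rceil$ and write $D^*x=\alpha+\beta$, where $\alpha$ keeps the $l$ entries of largest modulus.
Then $\|\beta\|\le\|D^*x\|_1/\sqrt l\le C$.
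Let $U$ be spanned by the eigenvectors of $DD^*$ with eigenvalue below $\delta^2$, and let $G=\Pi_{U^\perp}(D^*)^+$.
We have $GD^*=\Pi_{U^\perp}$ and $\|G\|\le1/\delta$. Hence
\[
  x=x'+G\beta,\qquad x'=\Pi_Ux+G\alpha,\qquad\|G\beta\|\le C .
\]
The point $x'$ lies in one of $\binom pl$ deterministic subspaces of dimension at most $2l$.
If $\eta$ is small in terms of $K$, then (P1) applies to them.
So $\frac12\sqrt q\|x'\|\le\|\Phi x\|+\|\Phi G\beta\|\le C\sqrt q$, and $\|x\|\le C$.
\end{proof}

The spectral hypothesis is trivial for an orthonormal basis.
A first difference matrix $\Delta$ on $N$ points satisfies $\|\Delta x\|\ge\varepsilon\|x\|$ on a subspace of codimension at most $\varepsilon N+1$, because the eigenvalues of $\Delta^*\Delta$ are $4\sin^2(\pi j/2N)$ for $0\le j<N$.
Applying this to each factor of a product, or along one axis of a grid, verifies the hypothesis for large $q$ in two more cases: trend filtering of fixed order, and anisotropic Total Variation on a cubic grid of fixed dimension.
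In these three cases $\kappa(D)$ is polynomial, and the solution is unique with probability $1-Ce^{-cq}$.

\subsection{Discussion of the hypotheses}
\label{sec:discussion}

The exponential rates are optimal up to the value of $c$ when $m$ and $n$ are of order $q$.
For example, if $R$ is invariant along $e_1-e_2$, then a nonempty $X$ contains a line whenever the first two columns of $\Phi$ coincide, which has probability $2^{-q}$.

The passage from \cref{thm:diam} to exact uniqueness does require information on the faces.

\begin{proposition}\label{prop:counter}
Let $n>q$ and $0<\varepsilon<1$.
There is a polyhedral norm $R$ with $(1-\varepsilon)\|\cdot\|_1\le R\le\|\cdot\|_1$ such that, for every sign matrix $\Phi$, every $y$ and every $\lambda\ge0$, the solution set has dimension at least $n-q$ as soon as it contains a nonzero point.
\end{proposition}

\begin{proof}
Let $\mathcal H$ be a finite set containing a basis of the kernel of every sign matrix.
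Take as unit ball of $R$ the Minkowski sum of the unit $\ell^1$-ball and of $\eta\sum_{h\in\mathcal H}[-h,h]$, with $\eta>0$ small.
A nonzero solution can be written $x=R(x)(u+\eta\sum_ht_hh)$ with $\|u\|_1\le1$ and $|t_h|\le1$.
Moving the coefficients $t_h$ with $h\in\Ker\Phi$ within $[-1,1]$ leaves $\Phi x$ unchanged and does not increase $R$.
All these points are solutions.
\end{proof}

This norm has almost surely a unique solution for Gaussian measurements~\cite[Proposition~1]{ST}.
For sign measurements its solution set has large dimension, although its diameter obeys \cref{thm:diam}.

Three cases are not settled here.
First, the construction of \cref{prop:counter} does not provide a norm of the form $\|D^*\cdot\|_1$.
We do not know whether $\kappa(D)$ can be removed for analysis dictionaries; when it is exponentially large in $q$, we only bound the diameter.
Second, when $n\ge q^{1+1/17}$, our bounds need residual degrees of freedom and do not cover~\eqref{eq:constrained}.
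Third, the noise must be large enough to hide one column, which is why the event $\Acc_A$ appears.
Noiseless observations, as in the question of~\cite{CT}, are outside the scope of the method.

\section{Conclusion}

Generic uniqueness survives the passage from continuous to discrete measurements in a quantitative form.
For every convex regularizer, an accurate solution set is exponentially small under the hypotheses of \cref{thm:diam}.
For a semialgebraic seminorm it is a single point, unless the unit ball has exponentially thin faces.
In the regimes covered here, the large solution sets described in~\cite{DV} are therefore exceptional for independent signs.
This suggests that their appearance on real data comes from dependence between the entries more than from their discreteness.
Besides the three cases above, it would be interesting to treat structured ensembles, such as subsampled Hadamard matrices, in which no column can be resampled on its own.

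\end{document}
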